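# Self-training Converts Weak Learners to Bayes-Optimal Nonlinear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that self-training reaches the Bayes error in $k$-class mixtures with nonlinear decision boundaries and no symmetry. The classes may come from any family of densities whose log-likelihood ratios have comparable second and fourth moments. All Gaussians qualify, as do all densities $e^{-V}$ with $V$ a convex polynomial of bounded degree. From an arbitrary pseudolabeler whose error on each class is below a constant, $O(\log(1/\varepsilon))$ rounds of pseudolabeling and robust refitting give excess error $\varepsilon$. The constant does not depend on the dimension $d$, the number of classes, or their weights.

For Gaussian classes with unknown means, covariances and weights, we give a polynomial-time gradient method that uses $\tilde O(d^2/\varepsilon)$ unlabeled examples. If the Bayes error is small, any pseudolabeler with precision and recall above $1/2$ suffices. Finally, $\tilde O(d)$ labels can replace the pseudolabeler, although each class has $\Theta(d^2)$ parameters, while with $d^{1-\beta}$ labels every statistical query algorithm has complexity $d^{\Omega(\beta k)}$.

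## 1 Introduction

Many successful learning pipelines train a model on labels produced by another model, or by an earlier version of itself (Lee, 2013; Sohn et al., 2020; Burns et al., 2023). The student often becomes more accurate than its teacher. The basic theoretical question is how far this can go: can a mediocre classifier and unlabeled data do everything that true labels can?

Frei, Zou, Chen and Gu (2021) answered yes for two equally likely classes that are opposite translates of one rotationally symmetric distribution. They showed that self-training carries a linear classifier with small constant error to the Bayes error, and that $O(d)$ labels provide such a classifier. In their model the Bayes classifier is determined by one direction, which symmetry makes a fixed point of self-training. That direction is also the top principal component of the unlabeled data. They asked for better unlabeled sample complexity and for a theory covering nonlinear optimal classifiers.

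We give such a theory. It allows any number of classes with different shapes and weights, and it treats the pseudolabeler as a black box. It includes mixtures that are believed to be intractable to learn from unlabeled data alone. Our contributions are as follows; in this list, sample sizes omit factors polynomial in $k$ and the inverse of the smallest class weight.

1. Under a moment condition on log-likelihood ratios, self-training with any robust supervised learner converges geometrically to the Bayes classifier. The initial error may be a constant that is independent of $d$, $k$ and the weights (Theorem 3.4).
2. For arbitrary Gaussian classes, one robust fit followed by stochastic gradient descent achieves this in polynomial time with $\tilde O(d^2/\varepsilon)$ unlabeled examples. It estimates the classes at the rate that is optimal for fully labeled data (Theorem 3.5). When the Bayes error is small, any fixed advantage over $1/2$ is enough (Theorem 3.6).
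3. For Gaussian classes, $\tilde O(d)$ labels suffice for efficient learning, and $d^{1-\beta}$ labels do not suffice in the statistical query model (Section 4). So the exponent of $d$ in the label complexity of efficient learning is exactly one.

**Organization of the paper.** Section 2 reviews earlier work. Sections 3 and 4 state the results for self-training and for semi-supervised learning. Section 5 derives the main theorems from a few inequalities, and Section 6 concludes. The appendices contain all remaining proofs.

**Notation.** The letters $C,c$ denote positive constants that depend only on their subscripts and may change between lines. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including the failure probability $\delta$. For nonnegative functions, $H(f,g)=\|\sqrt f-\sqrt g\|_2$ is the Hellinger distance, and for tuples $H^2(\mathbf f,\mathbf g)=\sum_iH^2(f_i,g_i)$. We write $\mathrm{err}(h)=\mathbb P(h(x)\ne y)$, and $\mathrm{err}^*$ for the Bayes error. Running times count arithmetic operations; those of the cited robust estimators may also depend polynomially on bit lengths.

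## 2 Related Work

Besides Frei et al. (2021), Kumar et al. (2020) and Oymak and Gulcu (2020) analyze linear self-training in symmetric two-class mixtures. Wei et al. (2021) and Lang et al. (2024) allow general classifiers under expansion assumptions. Their bounds retain terms that depend on the teacher's error or on a consistency loss, and they do not give convergence to the Bayes error.

Self-training with sampled pseudolabels is a form of stochastic EM (Celeux and Diebolt, 1985), and our gradient method is a variant of the recursion of Titterington (1984). That the local speed of EM is governed by missing information is due to Dempster et al. (1977). Ma et al. (2000) relate this speed asymptotically to the overlap of the components. Balakrishnan et al. (2017) give a general framework for finite-sample analysis. Guarantees for many components cover spherical Gaussians (Kwon and Caramanis, 2020; Segol and Nadler, 2021) or a shared covariance (Bing et al., 2026), and assume separated means and accurate initial parameters. Sula and Zheng (2022) study how labels affect the rate of EM. We are not aware of a guarantee for unrelated covariances, let alone general families, whose only hypothesis on the instance is a constant classification error.

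Castelli and Cover (1995) showed that very few labels are needed once the mixture is known. General Gaussian mixtures can be learned without labels in time $d^{f(k)}$ (Moitra and Valiant, 2010), and statistical query algorithms need $d^{\Omega(k)}$ (Diakonikolas et al., 2017). Our lower bound adds labeled data to the latter construction. Azar and Nadler (2024) study a different computational effect of combining labeled and unlabeled data, in sparse two-class models.

We use the robust estimators of Baraud and Birgé (2018), Diakonikolas et al. (2019) and Ivkov and Kothari (2022). Robust estimation on predicted clusters also appears in Ergun et al. (2022). A single robust fit leaves an error determined by that of the pseudolabeler, and our results show that iteration removes it. The spectral step in Section 4 adapts the idea of Vempala and Wang (2004) to second moments.

## 3 Self-training Reaches the Bayes Error in Nonlinear Mixtures

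We begin with the data model.

**Definition 3.1.** A family $\mathcal P$ of positive probability densities on a common measure space is *$K$-regular* if, for all $P,Q\in\mathcal P$ and $b\in\mathbb R$, the function $u=\log(Q/P)+b$ satisfies
$$\|u\|_{L^4(P)}\le K\|u\|_{L^2(P)}<\infty .$$
In a *mixture over $\mathcal P$*, the label $y$ equals $i\in[k]$ with probability $w_i$, and then $x\sim P_i\in\mathcal P$. The number $k\ge2$ and a positive lower bound $w\le\min_iw_i$ are known.

The nondegenerate Gaussians on $\mathbb R^d$ are $3$-regular by hypercontractivity. The densities $e^{-V}$ with $V$ a convex polynomial of degree at most $s$ are $C_s$-regular in every dimension (Carbery and Wright, 2001). Their Bayes boundaries are given by polynomials of degree up to $s$. Regularity involves no parametrization and is preserved by any invertible change of variables.

Some restriction on the classes is unavoidable. Take $N(\pm\mu,1)$, and move from one density to the other a small, smooth, compactly supported function that integrates to zero and is nonzero at the origin. Both classes remain log-concave and the unlabeled distribution is unchanged, but the Bayes threshold moves.

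Write $p_i=w_iP_i$, $\mathbf p=(p_i)_i$, $p=\sum_ip_i$ and $q_i=p_i/p$. A *model* is a tuple $\hat{\mathbf p}=(\hat w_i\hat P_i)_i$ with $\hat w_i>0$ and $\hat P_i\in\mathcal P$; its weights need not sum to one. It defines $\hat p$ and $\hat q_i$ in the same way, and it classifies by $\arg\max_i\hat p_i(x)$.

If the Bayes rule picks $i$ at $x$ and the model picks $j\neq i$, then $p_i-p_j\le|p_i-\hat p_i|+|p_j-\hat p_j|$. Integrating and using Cauchy–Schwarz gives
$$\mathrm{err}(\hat{\mathbf p})-\mathrm{err}^*\le 3H(\hat{\mathbf p},\mathbf p).\tag{1}$$

**Definition 3.2.** The *class-wise error* of a classifier $h$ is
$$\eta(h)=\max_i\frac{\mathbb P(y=i,\ h(x)\ne i)+\mathbb P(y\ne i,\ h(x)=i)}{w_i}.$$

For two equally likely classes, $\eta(h)=2\,\mathrm{err}(h)$. We assume nothing about where the mistakes occur.

**Definition 3.3.** A supervised learner is *$A$-robust with sample size $m(\xi,\delta)$* if the following holds for every joint density $\tilde{\mathbf p}$ of $(x,y)$ and every model $\mathbf p$. From $m(\xi,\delta)$ examples drawn from $\tilde{\mathbf p}$, it returns a model $\hat{\mathbf p}$ such that, with probability at least $1-\delta$,
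$$H^2(\hat p_i,p_i)\le A\,H^2(\tilde p_i,p_i)+\xi\qquad\text{for all }i .$$

This is the usual oracle inequality under misspecification. For instance, if $\mathcal P$ lies in a $D$-dimensional exponential family, the $\rho$-estimator of Baraud and Birgé (2018) can be applied to each class and weighted by the class frequencies. This gives a universal $A$ and $m=\tilde O(D/\xi)$.

> **Algorithm 1: Self-training with sampled pseudolabels**
>
> **Input:** pseudolabeler $h$, a robust learner, batch size $m$, radius $r$, number of rounds $T$.
>
> 1. Label $m$ unlabeled examples with $h$. Run the learner to obtain $\mathbf p^0$, with weights $w_i^0$.
> 2. For $t=0,\dots,T-1$:
>    - Draw $m$ fresh examples. Give each the label $i$ with probability $p_i^t(x)/\sum_jp_j^t(x)$.
>    - Run the learner to obtain $\mathbf p^{t+1}$.
>    - For each $i$ with $H(p_i^{t+1},p_i^0)>3r\sqrt{w_i^0}$, reset $p_i^{t+1}:=p_i^0$.
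>
> **Output:** $\mathbf p^T$.

We sample the pseudolabels because taking the most likely label truncates each class, which biases the refit even at the true model (Bryant and Williamson, 1978). The reset keeps the combined errors of many classes from overwhelming a single one.

**Theorem 3.4.** *For all $K,A\ge1$ there are constants $C_{\rm err},r>0$, depending only on $K$ and $A$, with the following property. Let $(x,y)$ follow a mixture over a $K$-regular family, let the learner be $A$-robust, and let $\eta(h)\le C_{\rm err}$. For $\varepsilon,\delta\in(0,1)$, set*
$$T=\lceil\log_2(18/\varepsilon^2)\rceil,\qquad \xi=\min\Big\{\frac{r^2w}{2},\frac{\varepsilon^2}{36k}\Big\},\qquad m=m\Big(\xi,\frac{\delta}{T+1}\Big).$$
*Then, with probability at least $1-\delta$, Algorithm 1 returns a model with $H(\mathbf p^T,\mathbf p)\le\varepsilon/3$ and $\mathrm{err}(\mathbf p^T)\le\mathrm{err}^*+\varepsilon$.*

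Thus logarithmically many calls to a supervised learner reach the Bayes error without any true label. The only evidence of separation the theorem needs is the existence of $h$.

For Gaussian classes, every round after the first can be a single gradient step. Let $\phi(x)\in\mathbb R^D$ list the monomials of degree at most two, so that $D=\binom{d+2}{2}$. Write $\hat p_i=e^{\langle\theta_i,\phi\rangle}$, so that $\hat q$ is a softmax classifier with quadratic logits. On a pseudolabeled example we use the loss
$$-\langle\theta_{\hat y},\phi(x)\rangle+\sum_i\int e^{\langle\theta_i,\phi\rangle}.$$
The second term stops the logits from growing without bound, as weight normalization does in Frei et al. (2021).

> **Algorithm 2: Self-training by stochastic gradient descent**
>
> **Input:** initial model $\theta^0$ with weights $w_i^0$, radius $r$, step sizes $\alpha_t$, number of steps $n$.
>
> 1. Set $G_i=\int\phi\phi^\top e^{\langle\theta_i^0,\phi\rangle}$.
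> 2. For $t=0,\dots,n-1$:
>    - Draw $x$, and sample $\hat y$ from the softmax of $(\langle\theta_i^t,\phi(x)\rangle)_i$.
>    - Set $g_i=\int\phi\, e^{\langle\theta_i^t,\phi\rangle}-\mathbf 1\{\hat y=i\}\phi(x)$.
>    - Let $\theta_i^{t+1}$ be the radial projection of $\theta_i^t-\alpha_tG_i^{-1}g_i$ onto the ball $\|\theta_i-\theta_i^0\|_{G_i}\le2r\sqrt{w_i^0}$.
>
> **Output:** the model $\mathbf p^n$ given by $\theta^n$.

Here $\|v\|_G^2=v^\top Gv$. All the integrals are Gaussian moments and have closed forms.

**Theorem 3.5.** *There is a universal $C_{\rm err}>0$ with the following property. Let the classes be Gaussian with arbitrary unknown means and positive definite covariances, and let $\eta(h)\le C_{\rm err}$. With probability at least $1-\delta$, one robust fit to $\tilde O(d^2/w)$ examples pseudolabeled by $h$ gives an initial model from which Algorithm 2 satisfies*
$$\mathbb E\,H^2(\mathbf p^n,\mathbf p)\le\frac{Ckd^2}{n},\qquad \mathbb E\,\mathrm{err}(\mathbf p^n)-\mathrm{err}^*\le\frac{Ck^2d^2\log^4n}{n}$$
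*for all $n\ge d^2/(kw^2)$. Here $r$ is a universal constant, $\alpha_t=16/(t+t_0)$ and $t_0=\Theta(d^2/w)$. The running time is polynomial in $d$, $1/w$, $n$ and $\log(1/\delta)$.*

No condition number appears. The first rate cannot be improved even if all $n$ examples carry true labels. Indeed, $n/k$ samples from one Gaussian leave squared Hellinger error of order $kd^2/n$ (Devroye et al., 2020).

If the classes overlap little, the pseudolabeler can be much weaker.

**Theorem 3.6.** *For every $\gamma>0$ there is $C_\gamma$ with the following property. Let the classes be Gaussian with $\mathrm{err}^*\le w^{C_\gamma}$, and suppose that*
$$\mathbb P(h(x)=i\mid y=i)\ge\tfrac12+\gamma,\qquad \mathbb P(y=i\mid h(x)=i)\ge\tfrac12+\gamma\qquad\text{for all }i.$$
*Then, with probability at least $1-\delta$, one can compute from $h$ and unlabeled data a pseudolabeler to which Theorem 3.5 applies. The time and sample size are polynomial in $d$, $1/w$, $1/\gamma$ and $\log(1/\delta)$, with a universal exponent.*

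The threshold $1/2$ is sharp. With two equally likely classes, a pseudolabeler that is independent of $y$ cannot reveal which class is which.

## 4 Semi-supervised Learning with $\tilde O(d)$ Labeled Examples

We now ask how many labels are needed to start self-training on Gaussian classes. Fitting a class to constant accuracy from its labeled examples takes order $d^2$ of them. With order $d$ examples, the covariance is accurate only in operator norm, which can miss the differences that separate the classes. The next theorem shows that unlabeled data closes this gap efficiently. It makes no separation assumption.

**Theorem 4.1.** *For every Gaussian mixture and all $\rho,\delta\in(0,1)$, a polynomial-time algorithm using*
$$\tilde O(d)\cdot\mathrm{poly}\big(\tfrac1{w\rho}\big)\ \text{labeled}\qquad\text{and}\qquad\tilde O(d^2)\cdot\mathrm{poly}\big(\tfrac1{w\rho}\big)\ \text{unlabeled examples}$$
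*returns, with probability at least $1-\delta$, a model with $H(\hat p_i,p_i)\le\rho\sqrt{w_i}$ for all $i$.*

Self-training then makes the number of labels independent of the target accuracy. To cover heavily overlapping classes as well, define
$$\lambda=\inf_{u}\frac{\mathbb E\big[(\mathbb E[u_y(x)\mid x])^2\big]}{\mathbb E[u_y(x)^2]},\tag{2}$$
where $u=(u_1,\dots,u_k)$ ranges over nonzero tuples of polynomials of degree at most two. This is the smallest fraction of Fisher information that survives when labels are hidden.

We have $\lambda>0$ whenever the $P_i$ are distinct, because distinct Gaussian densities are linearly independent over the polynomials. Lemma A.2 below gives
$$\lambda\ge1-18\sqrt{\eta(h)}\qquad\text{for every classifier }h.\tag{3}$$

**Corollary 4.2.** *Let the classes be Gaussian, and let $0<\lambda_0\le\lambda$ be known. A polynomial-time algorithm using $\tilde O(d)\,\mathrm{poly}(1/(w\lambda_0))$ labeled examples and*
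$$\tilde O(d^2)\,\mathrm{poly}\big(\tfrac1{w\lambda_0}\big)+O\big(kd^2/(\lambda_0\varepsilon)^2\big)$$
*unlabeled examples has expected excess error at most $\varepsilon$, conditionally on an event of probability at least $1-\delta$. If some classifier has class-wise error at most $C_{\rm err}$, we may take $\lambda_0=1/2$ and replace the last term by $\tilde O(k^2d^2/\varepsilon)$.*

For a fixed number of well-separated classes, a constant number of labels suffices if time $d^{f(k)}$ is allowed. We show that nearly $d$ labels are needed to remove $k$ from the exponent.

A *statistical query* of tolerance $\tau$ is a function $\psi:\mathbb R^d\to[-1,1]$, answered by any number within $\tau$ of $\mathbb E\psi(x)$. It models an average over about $\tau^{-2}$ unlabeled examples. The algorithm may use its labeled examples in any way.

**Theorem 4.3.** *Fix an even $k$ and $\beta\in(0,1/2)$. For all large $d$ there is a family of mixtures of $k$ Gaussians, with weights depending only on $k$, such that:*

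1. *Every member admits a classifier of class-wise error at most $C_{\rm err}$.*
2. *Every algorithm that uses at most $d^{1-\beta}$ labeled examples and at most $\exp(d^{1-2\beta}/8)$ statistical queries of tolerance $C_kd^{-\beta k}$ has expected error at least $0.4$, for some member and some valid answers.*

On these mixtures, a weak pseudolabeler or $\tilde O(d)$ labels lower the cost of learning from $d^{\Omega(k)}$ to a fixed power of $d$.

## 5 Proof of Main Results

The proof of Theorem 3.4 rests on one comparison: the pseudolabeled data is much closer to the truth than the model that labeled it. An error in $\hat p_i$ changes the pseudolabels appreciably only where class $i$ competes with another class. A good pseudolabeler certifies that this region holds a small part of each class. Regularity prevents the error from concentrating there.

**Lemma 5.1.** *Let $\mathcal P$ be $K$-regular, and suppose some classifier has class-wise error at most $\eta$. Let $\hat{\mathbf p}$ be a model with $H(\hat p_i,p_i)\le\rho\sqrt{w_i}$ for all $i$, where $\rho\le c_K$. Then the joint density $\tilde p_i=p\,\hat q_i$ of a pseudolabeled example satisfies*
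$$H^2(\tilde{\mathbf p},\mathbf p)\le C_K(\sqrt\eta+\rho^2)\,H^2(\hat{\mathbf p},\mathbf p).$$

The lemmas of this section are proved in Appendix A.

**Proof of Theorem 3.4.** With the constants of Lemma 5.1, choose $r\le\min\{1/3,c_K/5\}$ and then $C_{\rm err}$ so that
$$AC_K(\sqrt{C_{\rm err}}+25r^2)\le\tfrac12,\qquad AC_{\rm err}\le r^2/2.$$
Each round uses fresh data, so all $T+1$ calls to the learner succeed with probability at least $1-\delta$. We work on this event.

The first call sees $\tilde p_i=p\,\mathbf 1\{h=i\}$, for which
$$H^2(\tilde p_i,p_i)\le\|\tilde p_i-p_i\|_1=\int_{h=i}(p-p_i)+\int_{h\ne i}p_i\le\eta(h)\,w_i.\tag{4}$$
Hence $H(p_i^0,p_i)\le r\sqrt{w_i}$, and so $|\sqrt{w_i^0}-\sqrt{w_i}|\le r\sqrt{w_i}$. The reset threshold therefore lies between $2r\sqrt{w_i}$ and $4r\sqrt{w_i}$.

This has two consequences. First, an estimate that is reset was farther than $r\sqrt{w_i}$ from $p_i$, so a reset never increases the error. Second, $H(p_i^t,p_i)\le5r\sqrt{w_i}$ for all $i$ and $t$. Lemma 5.1 thus applies in every round with $\rho=5r$. Combining it with Definition 3.3 gives
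$$H^2(\mathbf p^{t+1},\mathbf p)\le\tfrac12H^2(\mathbf p^t,\mathbf p)+k\xi .$$
It follows that $H^2(\mathbf p^T,\mathbf p)\le2^{-T}+2k\xi\le\varepsilon^2/9$, and (1) finishes the proof. ∎

We turn to Gaussian classes. Let $\theta^*$ be the true parameter. For a model $\theta$, write
$$u_i=\log(\hat p_i/p_i)=\langle\theta_i-\theta_i^*,\phi\rangle,\qquad\|u_i\|=\|u_i\|_{L^2(P_i)},\qquad\Delta^2=\sum_iw_i\|u_i\|^2 .$$
As in Frei et al. (2021), we show that the expected update points toward the optimum and then unroll a recursion.

**Lemma 5.2.** *Let $0<\lambda_0\le\lambda$ and $r=c\lambda_0$, with $c$ small enough. Suppose the initial model has $\|u_i\|\le r$ for all $i$. Then $\theta_i^*$ lies in the $i$-th ball of Algorithm 2, and every $\theta$ in these balls satisfies:*

1. *$\max_i\|u_i\|\le5r$, and $\ \tfrac12\Delta^2\le\sum_i\|\theta_i-\theta_i^*\|_{G_i}^2\le2\Delta^2$, and $\ H^2(\hat{\mathbf p},\mathbf p)\le C\Delta^2$;*
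2. *$\sum_i\langle\theta_i-\theta_i^*,\mathbb Eg_i\rangle\ge\lambda_0\Delta^2/2$;*
3. *$\mathbb E\sum_i\|g_i\|_{G_i^{-1}}^2\le C_1D(k+\Delta^2/w)$ for a universal $C_1\ge1$.*

The next lemma improves (1) from a linear to a quadratic bound. It requires no separate margin assumption.

**Lemma 5.3.** *Let the classes be Gaussian, and suppose some classifier has class-wise error at most $1/40$. If $\max_i\|u_i\|\le c$, then for every $n\ge2$,*
$$\mathrm{err}(\hat{\mathbf p})-\mathrm{err}^*\le Ck\,(\Delta^2+1/n)\log^4n .$$

**Proof of Theorem 3.5 and Corollary 4.2.** First assume the hypotheses of Lemma 5.2. Set
$$\alpha_t=\frac{8}{\lambda_0(t+t_0)},\qquad t_0=\frac{16C_1D}{\lambda_0^2w},\qquad\Phi_t=\sum_i\|\theta_i^t-\theta_i^*\|_{G_i}^2 .$$
The projection cannot increase the distance to $\theta^*$, and $C_1\alpha_tD/w\le\lambda_0/2$. Therefore
$$\mathbb E[\Phi_{t+1}\mid\theta^t]\le\Phi_t-\alpha_t\lambda_0\Delta_t^2+C_1\alpha_t^2D\Big(k+\frac{\Delta_t^2}w\Big)\le\Big(1-\frac2{t+t_0}\Big)\Phi_t+\frac{64C_1kD}{\lambda_0^2(t+t_0)^2}.$$
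Multiplying by $(t+t_0)^2$ gives
$$(t+t_0)^2\,\mathbb E\Phi_{t+1}\le(t+t_0-1)^2\,\mathbb E\Phi_t+64C_1kD/\lambda_0^2 .$$
We sum over $t<n$ and use $\Phi_0\le2r^2$. For $n\ge d^2/(kw^2)$ this yields
$$\mathbb E\Delta_n^2\le\frac{C}{\lambda_0^2}\Big(\frac{kD}n+\frac{D^2}{w^2n^2}\Big)\le\frac{Ckd^2}{\lambda_0^2n}.\tag{5}$$

It remains to supply the initial model. By Lemma A.1, it is enough that $H(p_i^0,p_i)\le c'\lambda_0\sqrt{w_i}$ for a small universal $c'$. For Corollary 4.2, Theorem 4.1 provides this, and the claims follow from (5), (1) and Lemma 5.3.

For Theorem 3.5, take $\lambda_0=1/2$, which (3) permits. We use Theorem 1.2 of Diakonikolas et al. (2019):

> Given $\tilde O(d^2/\epsilon^2)$ samples from an arbitrary Gaussian, an $\epsilon$ fraction of which have been replaced adversarially, a polynomial-time algorithm returns with high probability a Gaussian within total variation distance $O(\epsilon\log^{3/2}(1/\epsilon))$.

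By (4), the law of $x$ given $h(x)=i$ is within total variation distance $C_{\rm err}$ of $P_i$. By coupling, the examples with pseudolabel $i$ form such a corrupted sample with high probability, with $\epsilon=2C_{\rm err}$. Their frequency is $(1\pm2C_{\rm err})w_i$. Weighting the fitted Gaussian by this frequency gives
$$H^2(p_i^0,p_i)\le\|p_i^0-p_i\|_1\le C\sqrt{C_{\rm err}}\,w_i,$$
which suffices when $C_{\rm err}$ is small. Both bounds of the theorem now follow from (5) and Lemmas 5.2 and 5.3. ∎

## 6 Conclusion

Weak-to-strong conversion by self-training does not depend on symmetry or linearity. It is enough that the classes are recognizable with constant accuracy and that the model's errors cannot concentrate on small sets. For Gaussian classes this gives a polynomial-time algorithm whose use of labels is nearly optimal in $d$.

The results have limits. They use a correctly specified model of the class densities, so they do not contain the case of an unknown radial profile treated by Frei et al. (2021). Outside the Gaussian family, Theorem 3.4 is only as efficient as the supervised learner it calls. We do not establish regularity for ReLU networks with all layers trained. It is also open whether Theorem 3.6 holds without a bound on the Bayes error.

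## Appendix A: Proofs from Sections 3 and 5

We write $\mathbb E_i$ for expectation under $P_i$. For fixed $x$, the symbols $\mathbb E_q$ and $\mathrm{Var}_q$ refer to an index drawn from $(q_i(x))_i$.

### A.1 Two basic lemmas

**Lemma A.1.** *Let $\mathcal P$ be $K$-regular and $H(\hat p_i,p_i)\le\rho\sqrt{w_i}$ with $\rho\le c_K$. Then $w_i/4\le\hat w_i\le4w_i$, and $u_i=\log(\hat p_i/p_i)$ has $L^4$ norm at most $C_K\rho$ under both $P_i$ and $\hat P_i$.*

*Proof.* The first claim follows from $|\sqrt{\hat w_i}-\sqrt{w_i}|\le H(\hat p_i,p_i)$.

Let $s=\|u_i\|_{L^2(P_i)}$. The Paley–Zygmund inequality gives $P_i(|u_i|\ge s/2)\ge9/(16K^4)$. Hence
$$\rho^2\ge\mathbb E_i(e^{u_i/2}-1)^2\ge cK^{-4}\min\{s^2,1\}.$$
For small $\rho$ this forces $s\le C_K\rho$, and regularity bounds the $L^4$ norm. Exchanging $p_i$ and $\hat p_i$ gives the bound under $\hat P_i$. ∎

**Lemma A.2.** *For every classifier $h$ and all functions $v_1,\dots,v_k$,*
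$$\int p\,\mathrm{Var}_q(v)\le2\sqrt{\eta(h)}\sum_iw_i\|v_i\|_{L^4(P_i)}^2 .$$

*Proof.* Pointwise,
$$\mathrm{Var}_q(v)=\frac12\sum_{i\ne j}q_iq_j(v_i-v_j)^2\le2\sum_iq_i(1-q_i)v_i^2.$$
Moreover,
$$w_i\,\mathbb E_i(1-q_i)=\int p\,q_i(1-q_i)\le\int_{h\ne i}p\,q_i+\int_{h=i}p\,(1-q_i)\le\eta(h)\,w_i.\tag{6}$$
Now apply Cauchy–Schwarz to $\mathbb E_i[(1-q_i)v_i^2]$, using $(1-q_i)^2\le1-q_i$. ∎

The denominator in (2) exceeds the numerator by $\int p\,\mathrm{Var}_q(u)$. For quadratics under a Gaussian, $\|u_i\|_{L^4}^2\le9\|u_i\|_{L^2}^2$. So Lemma A.2 proves (3).

### A.2 Proof of Lemma 5.1

Let $u_i=\log(\hat p_i/p_i)$ and $v_i=u_i\mathbf 1\{|u_i|\le1\}$. Fix $x$, and consider the vectors
$$a=(\sqrt{p_i})_i,\qquad b=(\sqrt{\hat p_i})_i,\qquad b'=(a_ie^{v_i/2})_i .$$
A bar denotes normalization to unit length. Then $\sum_i(\sqrt{\tilde p_i}-\sqrt{p_i})^2=|a|^2|\bar b-\bar a|^2$.

Nonzero vectors satisfy $|\bar s-\bar t|\le2|s-t|/|s|$, and $|b'|\ge e^{-1/2}|a|$. With $\kappa=\mathbb E_qe^{v/2}$, we get
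$$|a|\,|\bar b-\bar a|\le|a|\big(|\bar b-\bar b'|+|\bar b'-\overline{\kappa a}|\big)\le2\sqrt e\,\big(|b-b'|+|b'-\kappa a|\big).$$
The vectors $b$ and $b'$ differ only where $|u_i|>1$, and there $b_i'=a_i$. So
$$|b-b'|^2\le\sum_i(p_i+\hat p_i)u_i^4 .$$
Since $t\mapsto e^{t/2}$ is $1$-Lipschitz on $[-1,1]$,
$$|b'-\kappa a|^2=p\,\mathrm{Var}_q(e^{v/2})\le p\,\mathrm{Var}_q(v).$$
Put $\rho_i=H(\hat p_i,p_i)/\sqrt{w_i}\le\rho$. Integrating over $x$ and applying Lemmas A.1 and A.2 gives
$$H^2(\tilde{\mathbf p},\mathbf p)\le C_K\sum_iw_i(\rho_i^4+\sqrt\eta\,\rho_i^2)\le C_K(\rho^2+\sqrt\eta)\,H^2(\hat{\mathbf p},\mathbf p).\qquad∎$$

### A.3 Proof of Lemma 5.2

Gaussian hypercontractivity states that a polynomial $u$ of degree at most two has $\|u\|_{L^s}\le(s-1)\|u\|$ for $s\ge2$. Consequently $\mathbb P(|u|>t\|u\|)\le2e^{-ct}$. If $\|u\|\le c$, it also gives
$$\mathbb Ee^{4|u|}\le2,\qquad\mathbb E\big[|u|^je^{2|u|}\big]\le C\|u\|^j\quad(j=1,2,3).\tag{7}$$

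*Part 1.* Let $u_i^0$ be the initial log-ratio, and let $f=\langle v,\phi\rangle$. By (7),
$$\big|\,\|v\|_{G_i}^2/w_i-\|f\|^2\big|=\big|\mathbb E_i(e^{u_i^0}-1)f^2\big|\le Cr\|f\|^2 .$$
So $\|v\|_{G_i}^2$ is within a factor $2$ of $w_i\|f\|^2$. Taking $f=1$ shows that $w_i^0$ is within a factor $2$ of $w_i$.

It follows that $\|\theta_i^*-\theta_i^0\|_{G_i}^2\le2w_ir^2\le4w_i^0r^2$, so $\theta_i^*$ lies in the ball. Every point of the ball has $\|u_i-u_i^0\|\le4r$, and hence $\|u_i\|\le5r$. By (7), $\hat p_i$ is then integrable, so it is a multiple of a Gaussian density. Also by (7), $H^2(\hat p_i,p_i)=w_i\mathbb E_i(e^{u_i/2}-1)^2\le Cw_i\|u_i\|^2$.

*Part 2.* For fixed $x$, let $\psi(s)=\log\mathbb E_qe^{su}$, so that $\psi'(1)=\sum_i\hat q_iu_i$. Then
$$\sum_i\langle\theta_i-\theta_i^*,\mathbb Eg_i\rangle=\sum_i\int\hat p_iu_i-\int p\sum_i\hat q_iu_i=\int p\,\big(\mathbb E_q[ue^u]-\psi'(1)\big).$$
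The third derivative of $\psi$ is a third central moment. For $s\in[0,1]$, Jensen's inequality and Chebyshev's association inequality give
$$|\psi'''(s)|\le\frac{8\,\mathbb E_q[|u|^3e^{su}]}{\mathbb E_qe^{su}}\le8\,\mathbb E_q[|u|^3e^{|u|}]\,\mathbb E_qe^{|u|}\le8\,\mathbb E_q[|u|^3e^{2|u|}].$$
By Taylor's theorem, $\psi'(1)\le\mathbb E_qu+\mathrm{Var}_q(u)+4\mathbb E_q[|u|^3e^{2|u|}]$. We also have $ue^u\ge u+u^2-|u|^3/2$. Therefore
$$\mathbb E_q[ue^u]-\psi'(1)\ge(\mathbb E_qu)^2-5\,\mathbb E_q[|u|^3e^{2|u|}].$$
By (2) and (7), the integral of the right side against $p$ is at least $(\lambda-Cr)\Delta^2\ge\lambda_0\Delta^2/2$.

*Part 3.* Let $F_i=\phi^\top G_i^{-1}\phi$. By part 1, $F_i\le(2/w_i)\sum_{a\le D}e_a^2$, where $(e_a)$ is an orthonormal basis of the quadratics in $L^2(P_i)$. Hence $\|F_i\|_{L^4(P_i)}\le CD/w_i$, and (7) gives
$$\int\hat p_iF_i\le CD,\qquad\int\hat p_iF_i^2\le CD^2/w_i .$$
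By Jensen's inequality, the deterministic part of $g_i$ has squared $G_i^{-1}$-norm at most $\hat w_i\int\hat p_iF_i\le CD$. For the random part, Cauchy–Schwarz gives
$$\sum_i\int p\,\hat q_iF_i=\sum_i\int\hat p_iF_i+\sum_i\int\hat p_iF_i\,\frac{p-\hat p}{\hat p}\le CkD+CD\sqrt{\frac kw}\Big(\int\frac{(p-\hat p)^2}{\hat p}\Big)^{1/2}.$$
By Cauchy–Schwarz again and (7),
$$\int\frac{(p-\hat p)^2}{\hat p}\le\sum_i\int\frac{(p_i-\hat p_i)^2}{\hat p_i}\le\sum_iw_i\mathbb E_i[u_i^2e^{|u_i|}]\le C\Delta^2.$$
Finally, $\Delta\sqrt{k/w}\le k+\Delta^2/w$. ∎

### A.4 Proof of Lemma 5.3

Let $\ell_{ij}=\log(p_i/p_j)$. We first prove the margin bound
$$P_i(|\ell_{ij}|\le t)\le Ct\log^2(1/t)\qquad(i\ne j,\ 0<t\le\tfrac12).\tag{8}$$
We may assume $t\le1/8$. Write $\ell=\ell_{ij}$. Where $\ell\le1$ we have $1-q_i\ge1/4$, so (6) gives $P_i(\ell\le1)\le0.1$. Symmetrically, $P_j(\ell\ge-1)\le0.1$.

Choose affine coordinates $z$ in which $P_i$ is standard and $P_j$ has diagonal covariance. Then
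$$\ell=b+\sum_a\ell_a,\qquad\ell_a=\alpha_a(z_a^2-1)+\beta_az_a.$$
Order the terms by decreasing variance $\sigma_a^2=2\alpha_a^2+\beta_a^2$. Put $\zeta=\sum_{a\ge2}\ell_a$ and $\sigma^2=\mathbb E_i\zeta^2$, and let $c_1$ be a small constant.

*Case 1: $\sigma\ge c_1/\log(1/t)$.* The characteristic function $\varphi_a$ of $\ell_a$ satisfies
$$|\varphi_a(s)|^{-4}=(1+4\alpha_a^2s^2)\exp\Big(\frac{2\beta_a^2s^2}{1+4\alpha_a^2s^2}\Big)\ge1+2\sigma_a^2s^2 .$$
The odd and the even indices each carry variance at least $\sigma^2/2$. So the characteristic function of $\ell$ has $|\varphi(s)|\le(1+\sigma^2s^2)^{-1/2}$. Esseen's inequality $P_i(|\ell|\le t)\le Ct\int_0^{1/t}|\varphi|$ now gives (8).

*Case 2: $\sigma<c_1/\log(1/t)$.* The tail bound for quadratics gives $P_i(|\zeta|>1/8)\le t$. The law of $(z_a)_{a\ge2}$ under $P_j$ has density $e^{-\zeta}/\mathbb E_ie^{-\zeta}\le e^{-\zeta}$ with respect to its law under $P_i$. By (7), $P_j(|\zeta|>1/8)\le\sqrt{2t}\le1/2$.

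Consider the univariate quadratic $F=b+\ell_1$. The bounds under $P_j$ show that $F\le-7/8$ somewhere. The bounds under $P_i$, together with $P_i(|z_1|\le1)>0.6$, show that $F(z')\ge7/8$ for some $|z'|\le1$.

Take any $z$ with $|F(z)|\le1/4$. If $\alpha_1\ne0$, the extreme value $F_0$ of $F$ has $|F_0|\ge7/8$, so
$$F'(z)^2=4|\alpha_1|\,|F(z)-F_0|\ge2|\alpha_1|.$$
The inequality $F'(z)^2\ge 2|\alpha_1|$ is trivial if $\alpha_1=0$. With $X=|F'(z)|(1+|z|)$, Taylor's formula gives $\frac12\le F(z')-F(z)\le X+X^2/2$. Hence $X\ge0.4$.

Each value of $F$ has at most two preimages, so the density of $F(z_1)$ on $[-1/4,1/4]$ is at most $C\sup_z(1+|z|)e^{-z^2/2}\le C$. Since $\zeta$ is independent of $z_1$, we obtain $P_i(|\ell|\le t)\le t+Ct$. This proves (8).

*From the margin to the excess error.* Suppose the Bayes rule picks $i$ at $x$ and the model picks $j\ne i$. Then $0\le\ell_{ij}\le u_j-u_i$. Let $a\in\{i,j\}$ be the index with the larger $|u_a|$. We have $\ell_{ij}\le2|u_a|$ and $p_i-p_j\le p_a(e^{2|u_a|}-1)$. Thus
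$$\mathrm{err}(\hat{\mathbf p})-\mathrm{err}^*\le\sum_aw_a\,\mathbb E_a\Big[(e^{2|u_a|}-1)\,\mathbf 1\big\{\min_{j\ne a}|\ell_{aj}|\le2|u_a|\big\}\Big].$$
Fix $a$, and let $t=C(\|u_a\|+1/n)\log n$ with $C$ large enough that $P_a(2|u_a|>t)\le n^{-2}$. By (7), the event $2|u_a|>t$ contributes at most $C/n$ to the expectation. If $t\le1/2$, its complement contributes at most $Ckt^2\log^2n$ by (8). If $t>1/2$, the whole expectation is at most $2\le8t^2$. Summing over $a$ with weights $w_a$ proves the lemma. ∎

### A.5 Proof of Theorem 3.6

Call two Gaussians *$b$-close* if $\int\sqrt{PQ}\ge b$. This integral has a closed form. We claim that there is $s(b)\in(0,1]$ such that $b$-close Gaussians satisfy
$$P(E)\le2\,Q(E)^{s(b)}\qquad\text{for all events }E.\tag{9}$$

Let $g=\log(P/Q)$ and $L=2\log(4/b)$. The set $\{|g|>L\}$ contributes at most $2e^{-L/2}=b/2$ to $\int\sqrt{PQ}$. By Cauchy–Schwarz, $P(|g|\le L)\ge b^2/4$. The Carbery–Wright inequality for quadratics states that $P(|g|\le L)\le C(L/\|g\|_{L^2(P)})^{1/2}$, so $\|g\|_{L^2(P)}\le C_b$. By (7), $\mathbb E_Qe^{(1+a)g}=\mathbb E_Pe^{ag}\le2$ for some $a=a(b)>0$. Hölder's inequality gives (9) with $s=a/(1+a)$.

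We use Theorem 1.4 of Ivkov and Kothari (2022), with inlier fraction $1/2$:

> Given $\mathrm{poly}(d)$ samples from a Gaussian, half of which have been replaced adversarially, a polynomial-time algorithm returns $O(1)$ Gaussians. With probability $0.99$, one of them is within total variation distance $1-b_0$ of the original, where $b_0>0$ is universal.

Let $\tilde P_i$ be the law of $x$ given $h(x)=i$. Both $\tilde P_i$ and $P_i$ dominate $p_i\mathbf 1\{h=i\}/\max\{w_i,\mathbb P(h=i)\}$, which has mass at least $1/2+\gamma$. So their total variation distance is at most $1/2-\gamma$, and by coupling the cited theorem applies to samples from $\tilde P_i$. Run it $O(\log(k/\delta))$ times and discard degenerate outputs. With high probability the combined list contains some $Q^*$ that is $b_0$-close to $P_i$.

Choose $b_1$ with $2b_1^{s(b_0)}=\gamma/2$. For each ordered pair $Q,Q'$ in the list that is not $b_1$-close, eliminate $Q$ if most of a fresh sample from $\tilde P_i$ lies in $\{Q'>Q\}$.

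If $Q'$ is not $b_1$-close to $Q^*$, then $Q^*(Q'>Q^*)<b_1$. By (9), $\tilde P_i(Q'>Q^*)\le1/2-\gamma/2$. So with $\tilde O(\gamma^{-2})$ samples, $Q^*$ survives and every such $Q'$ is eliminated. Let $\hat P_i$ be any survivor. Applying (9) twice gives $s=s_\gamma\in(0,1]$ such that
$$P_i(E)\le4\hat P_i(E)^s,\qquad\hat P_i(E)\le4P_i(E)^s\qquad\text{for all }E.$$

Let $B_i$ be the region where the Bayes rule picks $i$. For $j\neq i$,
$$\hat P_i(\hat P_j\ge\hat P_i)\le\hat P_i(B_i^c)+\hat P_j(B_i)\le8(\mathrm{err}^*/w)^s.$$
Hence $P_i(\hat P_j\ge\hat P_i)\le32(\mathrm{err}^*/w)^{s^2}$. The classifier $\arg\max_i\hat P_i$ therefore has class-wise error at most $32(k/w)(\mathrm{err}^*/w)^{s^2}$. Since $2\le k\le1/w$, this is at most $C_{\rm err}$ when $C_\gamma$ is large enough. ∎

## Appendix B: Proofs from Section 4

### B.1 Proof of Theorem 4.1

Label frequencies estimate the weights to the required relative accuracy. It therefore suffices to estimate a fixed $P_i$ to Hellinger distance $c\rho$ with probability $2/3$. We can then repeat $O(\log(k/\delta))$ times and keep the estimate with the least median distance to the others, losing a factor $3$. Each probabilistic statement below is arranged to hold with probability at least $0.99$.

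Set
$$m=\lceil C_2\log(d/(w\rho))\rceil,\qquad L=8km,\qquad R=12Lm,\qquad\tau=c_2w\rho^2/R^2 .$$
We choose $c_2$ small, and then $C_2$ large. The total number of examples drawn will be at most $d^2(m/(w\rho))^C$, which is less than $2^m/100$.

**Step 1: Coarse estimates.** With $\tilde O(d/(w\tau^2))$ labeled examples, the empirical means and covariances of all classes satisfy
$$(1-\tau)\hat\Sigma_j\preceq\Sigma_j\preceq(1+\tau)\hat\Sigma_j,\qquad|\hat\Sigma_j^{-1/2}(\hat\mu_j-\mu_j)|\le\tau .$$
Change coordinates so that $\hat\mu_i=0$ and $\hat\Sigma_i=I$.

**Step 2: Reduction to bounded classes.** Call $j$ *wide* if $\hat\Sigma_j$ has at least $m$ eigenvalues above $L$. For wide $j$, let $\Pi_j$ project onto the top $m$ eigenvectors. Put $B=\frac1{km}\sum_{j\text{ wide}}\Pi_j$, so that $\mathrm{tr}B\le1$. From now on, retain each fresh example, labeled or not, with probability $e^{-x^\top Bx/2}$.

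By Jensen's inequality, an example of class $i$ is retained with probability at least $1/e$. For a wide class, the probability is at most
$$\det\big(I+\Pi_j\Sigma_j\Pi_j/(km)\big)^{-1/2}\le5^{-m/2}\le2^{-m}.$$
With probability $0.99$, classes whose retention probability is at most $2^{-m}$ contribute no examples. By coupling, we may delete them. For every other class $j$, the retained law is Gaussian with covariance $(\Sigma_j^{-1}+B)^{-1}\preceq\Sigma_j$, and its density is at most $2^mP_j$.

Consider the span of all the $\hat\mu_j$ and, for each class that is not wide, the eigenvectors of $\hat\Sigma_j$ with eigenvalue above $L$. This span has dimension at most $km$. Let $\Pi$ project onto its orthogonal complement. Every remaining class has $\Pi\Sigma_j\Pi\preceq2LI$ and $|\Pi\mu_j|\le\sqrt L$.

Retention moves $\Pi\mu_j$ by at most $2\sqrt{Lm}$. Indeed, for a unit $v$ in the range of $\Pi$ and any $s>0$, Jensen's inequality bounds the retained mean of $\langle v,x-\mu_j\rangle$ by $s^{-1}\log(2^me^{s^2L})$.

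So for retained examples, $z=\Pi x$ follows a Gaussian mixture with weights $w_j'$, means $b_j$ and second moment matrices $M_j$ satisfying
$$M_j\preceq RI,\qquad w_i'\ge w/e,\qquad\mathrm{rank}(M_i-\Sigma_i)\le4km .\tag{10}$$
In the rank bound, retention contributes $km$, projection contributes $2km$, and the mean contributes $1$.

**Step 3: A small subspace that nearly contains $M_i$.** On symmetric matrices with the Frobenius inner product, define the quadratic forms
$$S(X)=\mathbb E(z^\top Xz)^2,\qquad Q(X)=\sum_jw_j'\langle X,M_j\rangle^2,$$
$$W(X)=\sum_jw_j'\big[2\,\mathrm{tr}(XM_jXM_j)-2(b_j^\top Xb_j)^2\big].$$
The bracket is the variance of $z^\top Xz$ in class $j$. Hence $S=Q+W$ and $0\le W(X)\le2R^2\|X\|_F^2$.

We estimate $W$ from labels. Operator-norm accuracy is enough for this, because
$$|\mathrm{tr}(XYXZ)|\le\|Y\|_{\rm op}\|Z\|_{\rm op}\|X\|_F^2.$$
Let $n_0=C(d+\log k)/\tau^2$, and take $kn_0/\tau$ retained labeled examples. The empirical weights have $\ell_1$ error at most $\tau$. Classes with fewer than $n_0$ examples have total empirical weight at most $\tau$, and we omit them. For the others, the empirical $M_j$ and $b_jb_j^\top$ have operator-norm error at most $C\tau R$. So the plug-in form satisfies $|\hat W(X)-W(X)|\le C\tau R^2\|X\|_F^2$.

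We estimate $S$ from unlabeled data, using the following form of the inequality of Rudelson (1999). For i.i.d. vectors $Y_t\in\mathbb R^N$ with $\mathbb EYY^\top\preceq I$,
$$\mathbb E\Big\|\frac1n\sum_{t\le n}Y_tY_t^\top-\mathbb EYY^\top\Big\|_{\rm op}\le C(\sqrt a+a),\qquad a=\frac{\log(2N)}n\,\mathbb E\max_{t\le n}|Y_t|^2 .$$
Apply it to $Y=(S+I)^{-1/2}(zz^\top)$, for which $\mathbb E\max_t|Y_t|^2\le\mathbb E\max_t|z_t|^4\le CR^2(d+\log n)^2$. With $\tilde O(R^2d^2/\tau^2)$ retained examples, we get $|\hat S(X)-S(X)|\le\tau(S(X)+\|X\|_F^2)$ for all $X$.

Consequently $\hat Q=\hat S-\hat W$ satisfies
$$|\hat Q(X)-Q(X)|\le\tau Q(X)+\kappa\|X\|_F^2,\qquad\kappa=C\tau R^2 .$$
Let $V$ be spanned by the eigenvectors of $\hat Q$ with eigenvalue above $\kappa$. It meets the kernel of $Q$ only at zero, so $\dim V\le k$. For $X=\mathrm{proj}_{V^\perp}M_i$,
$$(1-\tau)\,w_i'\,\|X\|_F^4\le(1-\tau)Q(X)\le2\kappa\|X\|_F^2.$$
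Thus $\|X\|_F^2\le C\tau R^2/w$.

Now average $zz^\top$ over $\lceil kR^2/\tau\rceil$ fresh retained examples of class $i$, and let $\tilde M$ be the projection of the average onto $V$. Each of the at most $k$ coordinates of $zz^\top$ in $V$ has variance at most $2R^2$. Therefore
$$\|\tilde M-M_i\|_F\le CR\sqrt{\tau/w}.$$

**Step 4: Undoing the reduction.** Let $\mathrm{clip}$ move each eigenvalue of a symmetric matrix to the nearest point of $[1-\tau,1+\tau]$. This is the Frobenius projection onto a convex set, so it is $1$-Lipschitz.

The spectrum of $\Sigma_i$ lies in that interval. By (10) and eigenvalue interlacing, at most $4km$ eigenvalues of $M_i$ lie outside it. So $\mathrm{clip}(M_i)-\Sigma_i$ has rank at most $8km$ and operator norm at most $2\tau$. It follows that
$$\|\mathrm{clip}(\tilde M)-\Sigma_i\|_F\le CR\sqrt{\tau/w}+2\tau\sqrt{8km}\le C\sqrt{c_2}\,\rho .$$
Since $|\mu_i|\le\tau$, the formula for the Kullback–Leibler divergence between Gaussians shows that $N(0,\mathrm{clip}(\tilde M))$ is within Hellinger distance $C\sqrt{c_2}\,\rho$ of $P_i$.

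Retention and selection of class $i$ increase the sample sizes by a factor $O(1/w)$. As $k\le1/w$, the totals are as stated. ∎

### B.2 Proof of Theorem 4.3

We use the construction of Diakonikolas et al. (2017). Let $a_i$ and $w_i$ be the nodes and weights of the $k$-point Gauss quadrature for $N(0,1)$. Since $k$ is even, symmetry gives $w_i\le1/2$.

For a unit vector $v$, define $P_{v,i}$ to have law $N(\sqrt{1-s}\,a_i,s)$ along $v$ and to be independently standard normal on $v^\perp$. For small enough $s=s(k)$, thresholding $\langle v,x\rangle$ has class-wise error at most $C_{\rm err}$. Along $v$, the mixture $P_v=\sum_iw_iP_{v,i}$ matches the first $2k-1$ moments of $N(0,1)$.

Let $N$ be the standard normal density on $\mathbb R^d$, and put $R_v=P_v/N-1$ and $R_{v,i}=P_{v,i}/N-1$. Expanding in Hermite polynomials gives, in $L^2(N)$,
$$|\langle R_v,R_{v'}\rangle|\le\chi|\langle v,v'\rangle|^{2k},\qquad|\langle R_{v,i},R_{v',i}\rangle|\le\chi|\langle v,v'\rangle|,\tag{11}$$
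where $\chi=\max_i\|R_{v,i}\|^2$ is finite and depends only on $k$.

**What the labels reveal.** Draw $v$ uniformly. Let $U$ be the span of the $n\le d^{1-\beta}$ labeled points, and let $v_U$ be the projection of $v$ onto $U$.

Write the points as $s_tv+g_t$ with $g_t\perp v$. With probability at least $0.98$, we have $\sum_ts_t^2\le100n$, and the Gaussian matrix with columns $g_t$ has least singular value at least $\sqrt d/2$. On this event, a unit vector of $U$ has coefficient vector of norm at most $2/\sqrt d$. Hence $|v_U|^2\le400d^{-\beta}$.

Condition on the labeled sample and on $v_U$, and assume this last bound. The likelihood of the sample depends on $v$ only through $v_U$, so $v-v_U$ is uniform on a sphere in $U^\perp$. Fix any $v$ in the conditional support, and draw $v'$ from the conditional law. Concentration on the sphere gives
$$\mathbb P\big(|\langle v,v'\rangle|>401d^{-\beta}\big)\le\nu:=2\exp(-d^{1-2\beta}/4).\tag{12}$$

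**What the queries reveal.** Fix the algorithm's random bits, and answer each query $\psi$ with $\mathbb E_N\psi$. Under our conditioning, the queries and the output $h$ are then deterministic.

For one query and one sign, let $E$ be the set of $v$ with $\pm\langle\psi,R_v\rangle>\tau$. If $\mathbb P(E)>0$, then Cauchy–Schwarz, (11) and (12) give
$$\tau^2\le\big\|\mathbb E[R_v\mid E]\big\|^2\le\chi\big((401d^{-\beta})^{2k}+\nu/\mathbb P(E)\big).$$
For $\tau=\sqrt{2\chi}\,(401d^{-\beta})^k$, this yields $\mathbb P(E)\le2\chi\nu/\tau^2$. By a union bound, all the answers are valid with probability $1-o(1)$. So the oracle that returns $\mathbb E_N\psi$ whenever it is allowed to do so leads to the output $h$ with probability $1-o(1)$.

By (11) and (12), the accuracy of $h$ averaged over $v$ is
$$\sum_iw_i\Big(N(h=i)+\big\langle\mathbf 1\{h=i\},\mathbb ER_{v,i}\big\rangle\Big)\le\frac12+\sqrt{\chi(401d^{-\beta}+\nu)}=\frac12+o(1).$$
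The expected error over a random $v$ is therefore at least $0.98\,(1/2-o(1))$. This exceeds $0.4$ for large $d$, so some $v$ has the claimed property. ∎
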